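\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}

\title{Almost Global Selection of a Single Winner on Directed Hypergraphs\\
with Dominant Lateral Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Lotka--Volterra network with equal lateral weights, the ratio $k$ of lateral inhibition to self-inhibition governs whether one neuron or several survive. Zhao, Cui, Zhang, Du and Zheng extended this classification to every interaction order, using linearization when $k\ne1$. We prove a global version on directed, weighted, non-uniform inhibitory hypergraphs, with $k$ replaced by state-dependent ratios of marginal inhibition. If all ratios are at least one and the input is generic, almost every solution converges to a single-winner equilibrium. If the ratios exceed one and are bounded on bounded sets, this holds for every input. If they are at most one and the input is generic, each positive solution either selects the neuron with the largest input or has at least two active neurons for a positive fraction of time. For a pairwise network augmented by arbitrary inhibitory hyperedges on distinct nodes, we find the exact threshold. A single winner emerges for almost every input and initial state if and only if the product of the pairwise ratios around every directed cycle is at least one, whatever the hyperedges are. These systems can have periodic orbits, and the selection theorems are proved by expansion of hypersurface area instead of a Lyapunov function.
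\end{abstract}

\section{Introduction}

A network of mutually inhibiting neurons can turn graded inputs into a discrete choice. Fukai and Tanaka \cite{FT} described three outcomes in a Lotka--Volterra (LV) model of this process. In winner-take-all (WTA), only the neuron with the largest input stays active. In variant winner-take-all (VWTA), one neuron stays active, but its identity depends on the initial state. In winner-share-all (WSA), several neurons stay active.

Zhao, Cui, Zhang, Du and Zheng \cite{Z} carried this classification to interactions of order $t=p+1$. Their model can be written as
\begin{equation}\label{uniform}
\dot z_i=z_i\bigl(b_i-kS^{p}-(1-k)z_i^{p}\bigr),\qquad S=z_1+\dots+z_n .
\end{equation}
Its inhibition tensor has diagonal entries $1$ and all other entries $k$. Their main theorem \cite[Theorems 4 and 9]{Z} assigns VWTA to $k>1$, WTA to $k=1$, and WSA or WTA to $k<1$. For $k\neq1$ it is obtained by linearizing at equilibria. Global statements are given for $k=1$ and under an $\mathcal H^+$-tensor condition, which requires small $k$. More general higher-order LV systems are treated in \cite{Cui}. It is shown in \cite{Celik} that higher-order terms can create stable coexistence whatever the pairwise sign pattern, so invariance of the outcome cannot be expected without a structural hypothesis.

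The classical global convergence theorems need special structure. Grossberg \cite{G} treats populations coupled through one common scalar field, a form that includes \eqref{uniform}. Cohen and Grossberg \cite{CG} assume symmetric coupling. Without such structure, three competitors can already oscillate \cite{ML}. For nonsymmetric pairwise systems there are criteria for one prescribed species to eliminate the others \cite{Zee}, criteria based on a split Lyapunov function at an interior equilibrium \cite{ZZ}, and conditions excluding cycles of invasions \cite{Bor}. The closest result on multistable selection that we know is due to van den Driessche and Zeeman \cite{DZ}. Proving a conjecture of Zeeman, they showed that three pairwise competitors, each of which resists invasion at its carrying capacity, have no periodic orbits and cannot stably coexist.

We are not aware of such a theorem for an arbitrary number of nonsymmetrically coupled competitors, even on graphs. This paper gives one on hypergraphs. Let $F_i(z)$ be the total inhibition received by neuron $i$, and put $k_{ij}=\partial_jF_i/\partial_jF_j$. We prove the following.
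\begin{enumerate}
\item[(i)] If $k_{ij}\ge1$ everywhere and the input is generic, almost every solution converges to a single-winner equilibrium, and the possible winners are explicit. Convergence is exponential in the mean over compact sets of positive initial states (Theorem~\ref{thm:weak}). Selection persists under small perturbations of the parameters (Corollary~\ref{cor:robust}).
\item[(ii)] If $k_{ij}>1$ everywhere and the ratios are bounded on bounded sets, almost every solution selects a single winner for every input (Theorem~\ref{thm:strict}).
\item[(iii)] If $k_{ij}\le1$ everywhere and the input is generic, every positive solution exhibits either WTA or a time-averaged form of WSA (Theorem~\ref{thm:share}).
\item[(iv)] For pairwise networks augmented by inhibitory hyperedges on distinct nodes, selection for almost every input is equivalent to a cycle condition on the pairwise weights alone (Theorem~\ref{thm:cycle}). In particular, if each of $n$ species in such a network resists invasion, almost every solution has one survivor (Corollary~\ref{cor:resist}).
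\end{enumerate}

Several ideas in the proofs come from earlier work. Volume arguments in logarithmic coordinates go back to Eshel and Akin \cite{EA}; see also \cite{HS}. Cheung and Piliouras \cite{CP} play exponential volume growth against the polynomial volume reachable at bounded speed, and Hirota \cite{Hir} uses a related estimate to show that an exceptional set is null. The use of unordered hypersurfaces in competitive systems is due to Hirsch \cite{H}. Our systems contract full volume in logarithmic coordinates. The new steps are to show that they expand the projected area of hypersurfaces, and to control the passages near single-winner saddles, where this expansion stops.

Section~\ref{sec:pre} sets up the model. Sections~\ref{sec:area} and~\ref{sec:time} contain the two main estimates, and Sections~\ref{sec:weak}--\ref{sec:share} prove (i)--(iii). Section~\ref{sec:app} gives the exact thresholds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

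\section{PRELIMINARIES}\label{sec:pre}

Throughout, $n\ge2$, time is denoted by $s$ or $T$, $e_j$ is the $j$th unit vector, and $\one$ is the all-ones vector. The closed and open positive orthants are $\R^n_+$ and $\R^n_{++}$. ``Almost every'' refers to Lebesgue measure unless another measure is named.

\subsection{Directed Hypergraphs and Inhibition Ratios}

Let $A^{(2)},\dots,A^{(t)}$ be nonnegative tensors of dimension $n$ and orders $2,\dots,t$. The entry $A^{(m)}_{ij_2\cdots j_m}$ is the weight with which the group $j_2,\dots,j_m$ inhibits neuron $i$. No symmetry is assumed. Given rates $r_i>0$ and inputs $b_i>0$, we study
\begin{equation}\label{model}
\dot z_i=r_iz_i\bigl(b_i-F_i(z)\bigr),\qquad
F_i(z)=\sum_{m=2}^{t}\ \sum_{j_2,\dots,j_m}A^{(m)}_{ij_2\cdots j_m}z_{j_2}\cdots z_{j_m}.
\end{equation}
We always assume that each neuron inhibits itself: for each $j$, some $A^{(m)}_{j\cdots j}$ is positive. Then $f_j(x)=F_j(xe_j)$ is convex, strictly increasing and unbounded on $[0,\infty)$, with $f_j(0)=0$. Also $\partial_jF_j(z)\ge f_j'(z_j)>0$ when $z_j>0$.

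\begin{definition}
The \emph{inhibition ratios} are
\[
k_{ij}(z)=\frac{\partial_jF_i(z)}{\partial_jF_j(z)},\qquad i\ne j,\quad z\in\R^n_+,\quad z_j>0 .
\]
A condition such as $k_{ij}\ge1$ is required for all these $i$, $j$ and $z$.
\end{definition}

Thus $k_{ij}\ge1$ says that a small increase in the activity of a neuron inhibits every other neuron at least as much as itself. For tensors symmetric in their last $m-1$ indices, it holds whenever $A^{(m)}_{ijl_3\cdots l_m}\ge A^{(m)}_{jjl_3\cdots l_m}$ for all indices. For \eqref{uniform} with $k>0$,
\begin{equation}\label{ratio}
k_{ij}(z)=\frac{k}{k-(k-1)(z_j/S)^{p-1}} .
\end{equation}
This lies in $(1,k]$ if $k>1$, equals $1$ if $k=1$, and lies in $[k,1)$ if $k<1$.

\subsection{Single-Winner Equilibria and Regular Inputs}

The single-winner equilibria are $z^{(j)}=\zeta_je_j$, where $f_j(\zeta_j)=b_j$. Put
\[
g^{(j)}=b-F(z^{(j)}),\qquad \W=\{j:\ g^{(j)}_i<0\text{ for all }i\ne j\}.
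\]
Note that $g^{(j)}_j=0$. The Jacobian at $z^{(j)}$ has the eigenvalues $-r_j\zeta_jf_j'(\zeta_j)$ and $r_ig^{(j)}_i$ for $i\ne j$. So $j\in\W$ exactly when $z^{(j)}$ is a hyperbolic sink.

\begin{definition}
System \eqref{model} is \emph{selective} if, for almost every $z(0)\in\R^n_{++}$, the solution converges to $z^{(j)}$ for some $j\in\W$. The input $b$ is \emph{regular} if the Jacobian of \eqref{model} is nonsingular at every equilibrium in $\R^n_+$.
\end{definition}

Basins of sinks are open. In a selective system, every $j\in\W$ therefore wins from a nonempty open set, and the exceptional initial states form a closed, nowhere dense null set. For regular $b$ we have $g^{(j)}_i\neq0$ whenever $i\ne j$. By a generic input we mean a regular one, as the next lemma justifies.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] For all large $R$ and small $\varepsilon>0$, the set $K=\{z\in[0,R]^n: S\ge\varepsilon\}$ is forward invariant, and every nonzero solution in $\R^n_+$ enters it.
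\item[(ii)] For fixed $F$ and $r$, the regular inputs form an open set of full measure in $\R^n_{++}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $R>\max_j\zeta_j$. If $z_i\ge R$, then $\dot z_i\le r_iz_i(b_i-f_i(R))<0$. Take $\varepsilon$ so small that $F_i<b_i/2$ for all $i$ when $S\le\varepsilon$. On that set, $\dot S\ge\frac12\min_i(r_ib_i)\,S$.

(ii) At an equilibrium $z$ with support $D$, the Jacobian is block triangular. It is nonsingular exactly when $(\partial_jF_i(z))_{i,j\in D}$ is nonsingular and $b_i\ne F_i(z)$ for all $i\notin D$. This holds at the origin. For $D\ne\emptyset$, Sard's theorem shows that almost every $b_D$ is a regular value of $z_D\mapsto F_D(z_D,0)$. Such a value has countably many preimages, and each excludes one value of each $b_i$, $i\notin D$. The nonregular inputs form a closed set, because equilibria satisfy $z_i\le\zeta_i$ and singularity passes to limits. Fubini's theorem shows that this set is null.
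\end{proof}

Every compact subset of $\R^n_{++}$ lies in such a set $K$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on the system and $K$, and may change from line to line.

\subsection{Invariant Measures}

The occupation measure of a solution on $[0,T]$ is $T^{-1}\int_0^T\delta_{z(s)}\,ds$. We use two standard facts \cite{NS}. First, any sequence of occupation measures of solutions in $K$ with $T\to\infty$ has a subsequence converging weakly to an invariant probability measure (Krylov--Bogolyubov). The solutions may vary along the sequence. Second, if $\mu$ is an invariant probability measure on $K$, then its support is forward invariant, and $\mu$-almost every point is recurrent, that is, belongs to its own $\omega$-limit set (Poincar\'e).

\section{The expansion of hypersurfaces}\label{sec:area}

In the coordinates $u_i=r_i^{-1}\ln z_i$, system \eqref{model} on $\R^n_{++}$ becomes $\dot u=b-F(z)$. Its Jacobian is $-M$, where
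\[
M_{ij}(z)=r_jz_j\,\partial_jF_i(z)\ge0 .
\]
The condition $k_{ij}\ge1$ means that $M_{ij}\ge M_{jj}$ on $\R^n_+$. Let $\phi_T$ be the flow in these coordinates, let $X(T)=D\phi_T(u)$, and set
\[
J_T(u)=\tfrac1n\det X(T)\ \one^\top X(T)^{-1}\one .
\]
The first lemma needs no assumption on the ratios.

\begin{lemma}\label{lem:area}
\begin{enumerate}
\item[(i)] Let the row vector $v$ solve $\dot v=vM-(vM\one)v$ with $v(0)=\one^\top/n$. Then $v(s)$ is a probability vector, and
\begin{equation}\label{logJ}
\ln J_T=\int_0^T\sum_{i,j}v_i\,(M_{ij}-M_{jj})\,ds .
\end{equation}
\item[(ii)] If $E\subset\R^n$ is measurable with diameter at most $L$, and $\phi_T(E)$ lies in a ball of radius $\rho$, then $\int_EJ_T\,du\le L(2\rho)^{n-1}$.
\item[(iii)] For almost every $u$, we have $J_T(u)\le T^{n+1}$ for all large integers $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\dot X=-MX$, the row vector $y=\one^\top X^{-1}$ solves $\dot y=yM$ with $y(0)=\one^\top$. It stays positive because $M\ge0$. Then $v=y/(y\one)$ solves the stated equation, and $\frac{d}{ds}\ln(y\one)=vM\one$. Liouville's formula gives $\frac d{ds}\ln\det X=-\sum_jM_{jj}$. Adding the two identities proves \eqref{logJ}.

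(ii) Let $P$ be the orthogonal projection onto $\one^\perp$, and let $\Pi$ be a hyperplane parallel to $\one^\perp$. In an orthonormal basis whose last vector is $\one/\sqrt n$, the derivative of $P\circ\phi_T|_\Pi$ is the leading $(n-1)\times(n-1)$ block of $X(T)$. By the cofactor formula its determinant is $\det X\,(X^{-1})_{nn}=J_T$.

This map is injective. Indeed, for $u,u'\in\Pi$, the difference $\xi(s)=\phi_s(u)-\phi_s(u')$ satisfies $\dot\xi=-\bar M(s)\xi$, where $\bar M\ge0$ is the average of $M$ over the segment joining the two solutions. Let $\dot{\bar y}=\bar y\bar M$ with $\bar y(0)=\one^\top$. Then $\bar y$ is positive, and $\bar y\xi$ is constant and equal to $0$. If $P\xi(T)=0$, then $\xi(T)$ is a multiple of $\one$ annihilated by a positive vector. So $\xi(T)=0$ and $u=u'$.

By change of variables, $\int_{E\cap\Pi}J_T$ is the $(n-1)$-dimensional volume of $P\phi_T(E\cap\Pi)$, which is at most $(2\rho)^{n-1}$. Now integrate over the hyperplanes that meet $E$.

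(iii) Solutions starting in a compact set $B\subset\R^n$ have uniformly bounded speed $|\dot u|$. By (ii), $\int_BJ_T\,du\le C_BT^{n-1}$ for $T\ge1$. Hence $\sum_{T=1}^\infty T^{-n-1}J_T$ is integrable over $B$, and so is finite almost everywhere.
\end{proof}

Next we bound $J_T$ from below by a quantity that depends only on the states visited. Put
\[
\gamma(z)=\sum_{i,j}M_{ii}(z)\bigl(M_{ij}(z)-M_{jj}(z)\bigr),\qquad
\Gamma(T)=\int_0^T\gamma(z(s))\,ds .
\]
If $k_{ij}\ge1$, every term of $\gamma$ is nonnegative.

\begin{lemma}\label{lem:gamma}
If $k_{ij}\ge1$, every positive solution in $K$ satisfies $\ln J_T\ge c\,\Gamma(T)$.
\end{lemma}

\begin{proof}
The polynomial $M_{jj}$ has nonnegative coefficients, and each $\dot z_l/z_l$ is bounded on $K$. So there is a constant $\Lambda$ with $|\frac d{ds}M_{jj}|\le\Lambda M_{jj}$ and $vM\one\le\Lambda$. Since $(vM)_j\ge M_{jj}$, we have $\dot v_j\ge M_{jj}-\Lambda v_j$.

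Choose $0<c\le1/(2\Lambda)$ such that $cM_{jj}\le1/n$ on $K$ for all $j$. Then $h=v_j-cM_{jj}$ satisfies $h(0)\ge0$ and
\[
\dot h\ge-\Lambda h+(1-2c\Lambda)M_{jj}\ge-\Lambda h .
\]
Thus $v_j\ge cM_{jj}$ at all times. Insert this in \eqref{logJ}.
\end{proof}

\begin{lemma}\label{lem:measure}
Suppose that $k_{ij}\ge1$ and $b$ is regular. Every invariant probability measure $\mu$ on $K$ with $\int\gamma\,d\mu=0$ is concentrated on $\{z^{(1)},\dots,z^{(n)}\}$.
\end{lemma}

\begin{proof}
Let $z$ be a recurrent point in the support of $\mu$, and let $D=\{i:z_i>0\}$, which is nonempty. The function $\gamma$ vanishes along the orbit of $z$. Since $M_{ii}>0$ there for $i\in D$, we have $M_{ij}=M_{jj}$ along the orbit for all $i,j\in D$. Hence, for $i,l\in D$,
\[
\ddot u_i-\ddot u_l=-\sum_{j\in D}(M_{ij}-M_{lj})\,\dot u_j=0 .
\]
So $u_i-u_l$ is affine in time, and recurrence makes it constant. The orbit therefore lies on a line in the coordinates $u_D$. A nonstationary orbit on a line is strictly monotone and cannot be recurrent, so $z$ is an equilibrium. The matrix $(\partial_jF_i(z))_{i,j\in D}$ has identical rows, and it is nonsingular by regularity. Thus $|D|=1$.
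\end{proof}

\section{The time spent near single-winner equilibria}\label{sec:time}

The function $\gamma$ vanishes at every $z^{(j)}$, including the unstable ones. We must therefore exclude solutions that spend nearly all their time close to such saddles. Define
\[
\theta_j(z)=|z_j-\zeta_j|+\sum_i\sum_{l\ne j}M_{il}(z),\qquad \theta=\min_j\theta_j .
\]
In $\R^n_+$, the function $\theta_j$ vanishes only at $z^{(j)}$. Comparing monomials gives
\begin{equation}\label{mono}
0\le F_i(z)-F_i(z_je_j)\le\sum_{l\ne j}z_l\,\partial_lF_i(z),
\end{equation}
so $|F(z)-F(z^{(j)})|\le C\theta_j(z)$ on $K$.

Choose disjoint closed balls $U_j$ about $z^{(j)}$, relative to $\R^n_+$, on which $\theta=\theta_j$ and $z_j\ge\zeta_j/2$. For $j\in\W$, take $U_j$ so small that solutions starting in it converge to $z^{(j)}$ at a uniform exponential rate. A solution is \emph{undecided at time $T$} if it meets no $U_j$ with $j\in\W$ during $[0,T]$.

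For a positive solution in $K$, let $\tau_j(T)$ be the time it spends in $U_j$ during $[0,T]$, and put
\[
\Theta(T)=1+|u(0)|+\int_0^T\theta(z(s))\,ds .
\]
In $U_j$ we have $\dot u=g^{(j)}+O(\theta)$. Outside the balls we have $\theta\ge c$ and $|\dot u|\le C$. Integrating, and using $z_i\le R$, we obtain
\begin{equation}\label{book}
\Bigl|u(T)-\sum_j\tau_j(T)g^{(j)}\Bigr|\le C\Theta(T),\qquad
0\le T-\sum_j\tau_j(T)\le C\Theta(T),\qquad u_i(T)\le C .
\end{equation}

From here to the end of Section~\ref{sec:share}, label the neurons so that $b_1\ge\dots\ge b_n$. If $k_{ij}\ge1$, integration along the $j$th axis gives $F_i(z^{(j)})\ge F_j(z^{(j)})=b_j$. Hence $g^{(j)}_i\le b_i-b_j$, with strict inequality if $k_{ij}>1$. Consequently, if $k_{ij}\ge1$ and $b$ is regular, or if $k_{ij}>1$, then
\begin{equation}\label{order}
g^{(j)}_i<0\qquad\text{whenever } i>j .
\end{equation}

\begin{lemma}\label{lem:time}
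Assume \eqref{order}, and consider a positive solution in $K$.
\begin{enumerate}
\item[(i)] Whenever $z(s)\in U_j$,
\[
|u(s)-sg^{(j)}|+s-\tau_j(s)\le C\Bigl(\Theta(s)+\sum_{l>j}\tau_l(s)\Bigr).
\]
\item[(ii)] If $b$ is regular and the solution is undecided at time $T$, then $T\le C_0\Theta(T)$, where $C_0$ depends only on the system and $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $u_j(s)\ge-C$, $g^{(j)}_j=0$, and $g^{(l)}_j<0$ for $l<j$. The $j$th coordinate of \eqref{book} therefore gives
\[
\sum_{l<j}\tau_l(s)\le C\Bigl(\Theta(s)+\sum_{l>j}\tau_l(s)\Bigr).
\]
A bound of the same form holds for $\sum_{l\ne j}\tau_l(s)$. Substituting it in the first two estimates of \eqref{book} proves (i).

(ii) We claim that, for every $j$,
\begin{equation}\label{induct}
\tau_j(T)\le C\Bigl(\Theta(T)+\sum_{l>j}\tau_l(T)\Bigr).
\end{equation}
This is trivial if $U_j$ is not visited during $[0,T]$. Otherwise $j\notin\W$, and regularity gives an index $i$ with $g^{(j)}_i>0$. Let $s\le T$ be the last visit to $U_j$. Then $\tau_j(T)\le s$ and $sg^{(j)}_i\le C+|u(s)-sg^{(j)}|$, so (i) gives \eqref{induct}.

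Induction from $j=n$ down to $j=1$ yields $\tau_j(T)\le C\Theta(T)$ for all $j$. The second estimate in \eqref{book} completes the proof.
\end{proof}

\section{The competition outcome when $k_{ij}\ge1$}\label{sec:weak}

\begin{theorem}\label{thm:weak}
Suppose that $k_{ij}\ge1$ and $b$ is regular. Then system \eqref{model} is selective. Moreover, for every compact $B\subset\R^n_{++}$ there are $C_B,c_B>0$ such that
\[
\int_B\bigl|z(T)-z(\infty)\bigr|\,dz(0)\le C_Be^{-c_BT}\qquad(T\ge0),
\]
where $z(\infty)$ denotes the limit of the solution.
\end{theorem}

\begin{proof}
Take $K\supset B$, and let constants depend also on $B$. On $B$, the Lebesgue measures in $z$ and in $u$ are comparable. Let $E_T\subset B$ consist of the initial states that are undecided at time $T$.

We claim that $\Gamma(T)\ge cT$ on $E_T$ for all large $T$. If not, there are $T_m\to\infty$ and solutions starting in $E_{T_m}$ with $\Gamma(T_m)/T_m\to0$. A subsequence of their occupation measures converges to an invariant measure $\mu$ with $\int\gamma\,d\mu=0$. Since $u(0)$ is bounded on $B$, Lemma~\ref{lem:time}(ii) gives $\int\theta\,d\mu\ge1/C_0$. This contradicts Lemma~\ref{lem:measure}.

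By the claim and Lemma~\ref{lem:gamma}, $J_T\ge e^{cT}$ on $E_T$ for large $T$. The set $\phi_T(E_T)$ lies in a ball of radius $C(1+T)$. Lemma~\ref{lem:area}(ii) now bounds the measure of $E_T$:
\[
|E_T|\le C(1+T)^{n-1}e^{-cT}.
\]
Thus almost every solution enters some $U_j$ with $j\in\W$, and then converges to $z^{(j)}$.

On $B\setminus E_{T/2}$ we have $|z(T)-z(\infty)|\le Ce^{-cT}$, by the choice of the balls. The integral over $E_{T/2}$ is at most $C|E_{T/2}|$. Together these give the stated estimate.
\end{proof}

\begin{remark}
By \eqref{order}, $1\in\W$. The outcome is WTA if $\W=\{1\}$ and VWTA otherwise. The set $\W$ depends only on $b$ and the entries $A^{(m)}_{ij\cdots j}$. Within the hypotheses of the theorem, the other entries and the rates $r_i$ can change the basins but not the list of possible winners.
\end{remark}

The condition $k_{ij}\ge1$ can be destroyed by arbitrarily small perturbations, but selection is not.

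\begin{corollary}\label{cor:robust}
Suppose that a system satisfies the hypotheses of Theorem~\ref{thm:weak}. Then every system \eqref{model} with the same $n$ and $t$, and with sufficiently close tensors, rates and inputs, is selective with the same set $\W$.
\end{corollary}

\begin{proof}
Keep $K$, $U_j$, $g^{(j)}$, $M$, $\theta$ and $\gamma$ from the original system, and let $\eta$ be the size of the perturbation. For small $\eta$, Lemma~\ref{lem:basic}(i) holds with the same $K$, the set $\W$ is unchanged, and $U_j$ lies in the basin of the perturbed sink for each $j\in\W$.

Perturbed solutions in $K$ satisfy $\dot u=b-F(z)+O(\eta)$. So \eqref{book} and Lemma~\ref{lem:time} hold with $\Theta(T)+\eta T$ in place of $\Theta(T)$, and with constants independent of the perturbation. The perturbed Jacobian is $-M+O(\eta)$. The proof of Lemma~\ref{lem:gamma} then gives $\dot h\ge-\Lambda h-C\eta$. Hence $v_j\ge cM_{jj}-C\eta$ and
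\[
\ln J_T\ge c\,\Gamma(T)-C\eta T .
\]

Suppose that the perturbed system is not selective. The flow maps are diffeomorphisms onto their images, so the initial states in $K$ that remain undecided forever have positive measure. By Lemma~\ref{lem:area}(iii), one of them satisfies $\ln J_T\le(n+1)\ln T$ for large integers $T$. A limit $\mu_\eta$ of its occupation measures is invariant for the perturbed flow, with
\[
\int\gamma\,d\mu_\eta\le C\eta,\qquad \int\theta\,d\mu_\eta\ge c-\eta .
\]
If this happened along a sequence $\eta\to0$, a weak limit of the $\mu_\eta$ would be invariant for the original flow, because the flows converge uniformly on $K$ over bounded times. That limit would contradict Lemma~\ref{lem:measure}.
\end{proof}

\section{Extension to all inputs when $k_{ij}>1$}\label{sec:strict}

For a nonregular input, a solution may leave a single-winner equilibrium very slowly, and Lemma~\ref{lem:time}(ii) is not available. We instead apply the area estimate to balls that move with velocity $g^{(j)}$.

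\begin{theorem}\label{thm:strict}
Suppose that $k_{ij}>1$ and that the ratios $k_{ij}$ are bounded on bounded sets. Then system \eqref{model} is selective for every $b\in\R^n_{++}$.
\end{theorem}

\begin{proof}
Fix a compact set $B\subset\R^n_{++}$ of initial states, and take $K\supset B$.

\emph{Step 1: $\int_0^T\theta\,ds\le C(1+\Gamma(T))$.} Given $z\in K$, let $z_j$ be a largest coordinate, so that $z_j\ge\varepsilon/n$. By strictness and compactness, $M_{lj}-M_{jj}\ge c$ for $l\ne j$. Hence $\gamma\ge c\sum_{l\ne j}M_{ll}$. Boundedness of the ratios gives $M_{il}\le CM_{ll}$, and so
\begin{equation}\label{small}
\sum_i\sum_{l\ne j}M_{il}\le C\gamma .
\end{equation}
For $l\ne j$ we get $0\le f_l(z_l)\le z_lf_l'(z_l)\le M_{ll}/r_l=O(\gamma)$. By \eqref{mono}, also $F_j(z)=f_j(z_j)+O(\gamma)$. Put $q=1-\sum_lf_l(z_l)/b_l$. Then $b_j-F_j(z)=b_jq+O(\gamma)$, and
\[
\dot q=-\sum_l\frac{r_lz_lf_l'(z_l)}{b_l}\bigl(b_l-F_l(z)\bigr)=-r_jz_jf_j'(z_j)\,q+O(\gamma).
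\]
Thus $\frac d{ds}|q|\le-c|q|+C\gamma$ at almost every time, whichever coordinate is largest. It follows that $\int_0^T|q|\,ds\le C(1+\Gamma(T))$. Convexity of $f_j$ gives
\[
|z_j-\zeta_j|\le\frac{\zeta_j}{b_j}\,|f_j(z_j)-b_j|\le C(|q|+\gamma).
\]
Together with \eqref{small}, this yields $\theta\le C(|q|+\gamma)$, and the claim follows.

\emph{Step 2: one ball is occupied most of the time.} By Lemmas~\ref{lem:area}(iii) and~\ref{lem:gamma}, almost every solution has $\Gamma(T)=o(T)$. Consider such a solution. By Step 1 and \eqref{book}, some $U_j$ is visited at arbitrarily large times. Take the largest such $j$, so that $\tau_l$ is bounded for $l>j$. By \eqref{order}, Lemma~\ref{lem:time}(i) and Step 1, there is an integer $a$, depending on the solution, such that
\begin{equation}\label{track}
|u(s)-sg^{(j)}|+s-\tau_j(s)\le a\bigl(1+\Gamma(s)\bigr)\qquad\text{whenever }z(s)\in U_j .
\end{equation}
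Given $T$, let $s\ge T$ be the first time with $z(s)\in U_j$. Then $\tau_j(T)=\tau_j(s)$, so $\tau_j(T)/T\ge\tau_j(s)/s$. By \eqref{track}, $\tau_j(T)/T\to1$.

\emph{Step 3: $\Gamma(\infty)<\infty$ almost everywhere.} Fix $j$ and $a$. For an integer $N\ge 0$, let $E(s,N)$ be the set of initial states in $B$ with
\[
\Gamma(s)\ge N\qquad\text{and}\qquad |u(s)-sg^{(j)}|\le a\bigl(1+\Gamma(s)\bigr).
\]
On the part of this set where $m\le\Gamma(s)<m+1$, we have $J_s\ge e^{cm}$. The image of that part under $\phi_s$ lies in the ball with centre $sg^{(j)}$ and radius $a(m+2)$. Lemma~\ref{lem:area}(ii) gives
\[
|E(s,N)|\le\epsilon_N:=C_B\sum_{m\ge N}e^{-cm}\bigl(a(m+2)\bigr)^{n-1}.
\]
The bound is independent of $s$ and tends to $0$ as $N\to\infty$.

Let $E$ be the set of initial states such that, for every $N$, the fraction of times $s\in[0,T]$ at which they belong to $E(s,N)$ tends to $1$. By Fatou's lemma and Fubini's theorem,
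\[
|E|\le\liminf_{T\to\infty}\frac1T\int_0^T|E(s,N)|\,ds\le\epsilon_N
\]
for every $N$. So $E$ is null. A solution as in Step 2 with $\Gamma(\infty)=\infty$ starts in the set $E$ belonging to its pair $(j,a)$. There are only countably many pairs, which proves the claim.

\emph{Step 4: convergence.} Take a solution as in Step 2 with $\Gamma(\infty)<\infty$. By Step 1, the Lipschitz function $s\mapsto\theta(z(s))$ is integrable, so it tends to $0$. The solution therefore converges to a single-winner equilibrium, which must be $z^{(j)}$. By \eqref{track}, $u(s)-sg^{(j)}$ is bounded. For $i\ne j$ we have $u_i(s)\to-\infty$, and hence $g^{(j)}_i<0$. Thus $j\in\W$.
\end{proof}

\section{The competition outcome when $k_{ij}\le1$}\label{sec:share}

Let $z_{[2]}$ denote the second largest coordinate of $z$, counted with multiplicity.

\begin{theorem}\label{thm:share}
Suppose that $k_{ij}\le1$ and that $b$ is regular, with $b_1\ge\dots\ge b_n$. There is $\delta>0$ such that every positive solution either converges to $z^{(1)}$ or satisfies
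\[
\liminf_{T\to\infty}\frac1T\int_0^Tz_{[2]}(s)\,ds\ge\delta .
\]
The first alternative occurs for some positive solution if and only if $1\in\W$.
\end{theorem}

\begin{proof}
For $j\ne1$, integration along the $j$th axis gives $g^{(j)}_1\ge b_1-b_j\ge0$. By regularity, $g^{(j)}_1>0$. Fix $K$, and shift time so that the solution starts in $K$. The first coordinate of \eqref{book} gives $\sum_{j\ne1}\tau_j(T)\le C\Theta(T)$.

Suppose that the solution does not converge to $z^{(1)}$. If $1\in\W$, then $\tau_1=0$. Otherwise $g^{(1)}_i>0$ for some $i$, and the $i$th coordinate of \eqref{book} gives $\tau_1(T)\le C\Theta(T)$. In both cases $T\le C_1\Theta(T)$, with $C_1$ independent of the solution.

All limits of the occupation measures therefore lie in the weakly compact set $\mathcal P$ of invariant probability measures on $K$ with $\int\theta\,d\mu\ge1/C_1$. An invariant measure with $\int z_{[2]}\,d\mu=0$ is carried by the axes, whose only recurrent points in $K$ are the $z^{(j)}$. Such a measure is not in $\mathcal P$. Hence $\int z_{[2]}\,d\mu$ has a positive lower bound $\delta$ on $\mathcal P$, which proves the dichotomy.

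If $1\in\W$, then $z^{(1)}$ is a sink. If $1\notin\W$, convergence to $z^{(1)}$ would give $\dot u_i\to g^{(1)}_i>0$ for some $i$, contradicting $u_i\le C$.
\end{proof}

\section{Application: Exact Selection Thresholds}\label{sec:app}

We first consider hyperedges in which the inhibited neuron is not a member of the inhibiting group. Let $p\ge1$ be an integer and
\begin{equation}\label{loopfree}
F_i(z)=\sum_ja_{ij}z_j^{\,p}+H_i(z),\qquad a_{ij}\ge0,\quad a_{ii}>0 .
\end{equation}
Here $H_i$ is any polynomial with nonnegative coefficients that does not involve $z_i$ and whose monomials each involve at least two different neurons. The case $p=1$ includes every competitive LV network augmented by inhibitory hyperedges on distinct nodes, with any orders, directions and weights. Define
\[
\kappa=\min\Bigl(\prod_{l=1}^{\ell}\frac{a_{i_{l+1}i_l}}{a_{i_li_l}}\Bigr)^{1/\ell},
\]
where the minimum is over all cycles $i_1,\dots,i_\ell,i_{\ell+1}=i_1$ of $\ell\ge2$ distinct neurons. If $a_{ii}=1$ and $a_{ij}=k$ for $i\ne j$, then $\kappa=k$.

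\begin{theorem}\label{thm:cycle}
Consider \eqref{model} with $F$ as in \eqref{loopfree} and any rates $r_i>0$.
\begin{enumerate}
\item[(i)] If $\kappa\ge1$, the system is selective for every regular input.
\item[(ii)] If $\kappa>1$ and $p=1$, it is selective for every input.
\item[(iii)] If $\kappa<1$, there is a nonempty open set of inputs for which no positive solution converges to a single-winner equilibrium.
\end{enumerate}
Thus the system is selective for almost every input if and only if $\kappa\ge1$. Neither this condition nor the set $\W=\{j:\ a_{jj}b_i<a_{ij}b_j\text{ for all }i\ne j\}$ depends on $H$, $p$ or $r$.
\end{theorem}

\begin{proof}
Since $H$ vanishes on the axes, $g^{(j)}_i=b_i-a_{ij}b_j/a_{jj}$. This gives the formula for $\W$.

(i), (ii) As $\kappa>0$, all $a_{ij}$ are positive. We use the standard shortest-path scaling. Give the arc $j\to i$ the weight $a_{ij}/(\kappa a_{jj})$. Let $\lambda_i$ be the infimum of the products of weights over all walks ending at $i$, including the empty walk. Deleting a cycle does not increase the product, so the infimum is attained and positive. Extending a walk by one arc gives $\lambda_i\le\lambda_ja_{ij}/(\kappa a_{jj})$ for $i\ne j$.

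Replace $(r_i,b_i,F_i)$ by $(\lambda_ir_i,\,b_i/\lambda_i,\,F_i/\lambda_i)$. The vector field is unchanged, and so are $\W$ and regularity. Since $\partial_jH_j=0$, the new ratios are
\[
\frac{\lambda_j}{\lambda_i}\cdot\frac{pa_{ij}z_j^{p-1}+\partial_jH_i(z)}{pa_{jj}z_j^{p-1}}
\ \ge\ \frac{\lambda_ja_{ij}}{\lambda_ia_{jj}}\ \ge\ \kappa .
\]
Theorem~\ref{thm:weak} gives (i). For $p=1$ the ratios are polynomials, so Theorem~\ref{thm:strict} gives (ii).

(iii) Take a cycle with product less than $1$. Choose numbers $\beta_l>a_{i_{l+1}i_l}/a_{i_li_l}$ with $\prod_l\beta_l=1$, and set $b_{i_1}=1$ and $b_{i_{l+1}}=\beta_lb_{i_l}$. Then $g^{(i_l)}_{i_{l+1}}>0$ for every $l$. For $j$ outside the cycle, choose $b_j>0$ so small that $g^{(j)}_{i_1}>0$. These inequalities hold on an open set of inputs. On that set every $g^{(j)}$ has a positive entry $g^{(j)}_i$. Convergence of a positive solution to $z^{(j)}$ would force $u_i\to+\infty$, which is impossible.

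The equivalence follows from (i), (iii) and Lemma~\ref{lem:basic}(ii).
\end{proof}

\begin{corollary}\label{cor:resist}
Let $p=1$ in \eqref{loopfree}, and suppose that every species resists invasion at its carrying capacity, that is, $a_{jj}b_i<a_{ij}b_j$ for all $i\ne j$. Then almost every solution converges to a single-species equilibrium.
\end{corollary}

\begin{proof}
Multiplying the inequalities $a_{ij}/a_{jj}>b_i/b_j$ around any cycle gives $\kappa>1$. Apply Theorem~\ref{thm:cycle}(ii).
\end{proof}

The case $n=3$, $H=0$ is the setting of van den Driessche and Zeeman \cite{DZ}. We now return to the model of \cite{Z}.

\begin{corollary}\label{cor:uniform}
Consider \eqref{uniform} with $t\ge2$, $k>0$ and $b_1>b_2\ge\dots\ge b_n>0$.
\begin{enumerate}
\item[(i)] If $k>1$, the system is selective with $\W=\{j:kb_j>b_1\}$.
\item[(ii)] If $k\le1$, all positive solutions converge to the same equilibrium. It is $z^{(1)}$ if $k\ge b_2/b_1$, and it has at least two winners otherwise.
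\end{enumerate}
At every order, the outcome from almost every initial state is therefore WSA for $k<b_2/b_1$, WTA for $b_2/b_1\le k\le b_1/b_2$, and VWTA for $k>b_1/b_2$.
\end{corollary}

\begin{proof}
Here $g^{(j)}_i=b_i-kb_j$ for $i\ne j$, so (i) follows from \eqref{ratio} and Theorem~\ref{thm:strict}.

For (ii), note that $b-F=\nabla V$, where
\[
V(z)=b^\top z-\frac kt\,S^t-\frac{1-k}t\sum_iz_i^t .
\]
This function is concave on $\R^n_+$ and tends to $-\infty$ at infinity. Its maximizer $z^*$ is unique, by strict concavity if $k<1$ and by $b_1>b_2$ if $k=1$. Volterra's function $\sum_i(z_i-z_i^*\ln z_i)$ is bounded below, and its derivative along solutions is
\[
(z-z^*)^\top\nabla V(z)\le V(z)-V(z^*)\le0 .
\]
So the Lipschitz function $V(z^*)-V(z(s))$ is integrable and tends to $0$. Hence $z(s)\to z^*$. The origin is not the maximizer. The point $z^{(j)}$ is the maximizer exactly when $g^{(j)}\le0$, that is, when $j=1$ and $b_2\le kb_1$.
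\end{proof}

\begin{remark}
Corollary~\ref{cor:uniform} is included for comparison with \cite{Z}. The three regimes for $t=2$ go back to \cite{FT}, the argument for (ii) is classical \cite{HS}, and convergence in systems with a common field is the subject of \cite{G}. The advance is in Theorems~\ref{thm:weak}--\ref{thm:cycle}, which assume neither a common field nor a gradient structure.
\end{remark}

\section{Examples}\label{sec:ex}

Two exact examples show the limits of these results.

\begin{example}[Periodic orbits]\label{ex:periodic}
Take six neurons $x_1,x_2,x_3,y_1,y_2,y_3$, with indices modulo $3$, and let $a\ge0$. Put
\[
\dot x_i=x_i\Bigl(1-x_i-ay_i-\tfrac{1+a}{4}(x_{i+1}+y_{i+1})-\tfrac{3(1+a)}{4}(x_{i+2}+y_{i+2})\Bigr),
\]
and obtain the equation for $y_i$ by exchanging $x$ and $y$. On the invariant subspace $x=y$, the variables $N_i=(1+a)x_i$ satisfy the May--Leonard system \cite{ML}
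\[
\dot N_i=N_i\bigl(1-N_i-\tfrac12N_{i+1}-\tfrac32N_{i+2}\bigr).
\]
The triangle $N_1+N_2+N_3=1$ is invariant, the product $N_1N_2N_3$ is conserved on it, and its centre is its only interior equilibrium. Its other interior orbits are therefore periodic.

For $a=7$ the inhibition ratios are $7$, $2$ and $6$, so Theorem~\ref{thm:strict} applies. Thus a selective system may have nonconvergent positive solutions, and then no function decreases strictly along all its nonconstant solutions. For $a=0$ the ratios are $0$, $\frac14$ and $\frac34$, so ratios below one do not force convergence of all positive solutions either.
\end{example}

\begin{example}[Large lateral weights do not suffice]
Take \eqref{uniform} with $t=3$, $n\ge3$, $k>1$ and $b=\one$. Raise the entries $A_{iij}=A_{iji}$, $j\ne i$, from $k$ to $k+\delta$. Then
\[
F_i=kS^2+(1-k)z_i^2+2\delta z_i(S-z_i).
\]
At the positive equilibrium $z=x\one$, the Jacobian of the system is
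\[
-2x^2\Bigl[(kn+\delta)\one\one^\top+\bigl(\delta(n-2)-(k-1)\bigr)I\Bigr].
\]
It is negative definite once $\delta>(k-1)/(n-2)$. All neurons then coexist stably, although every off-diagonal tensor entry is at least $k$ times the diagonal entries. For large $n$ the required change in each entry is small. So the hypothesis on the marginal ratios $k_{ij}$ cannot be replaced by a comparison of off-diagonal with diagonal entries.
\end{example}

\section{CONCLUSION}\label{sec:con}

The classification of competition outcomes by one inhibition ratio has a global form on directed, weighted and non-uniform inhibitory hypergraphs. For generic inputs, marginal ratios of at least one lead to a single winner from almost every initial state, and ratios of at most one lead to WTA or to shared activity in time average. For networks of the form \eqref{loopfree}, the condition $\kappa\ge1$ is necessary and sufficient for selection at almost every input, and it does not involve the hyperedges in $H$. We have not found a necessary and sufficient condition when neurons may belong to the groups that inhibit them. We also do not know whether the boundedness of the ratios in Theorem~\ref{thm:strict} can be dropped.

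\end{document}
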